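\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Linear perturbations that force convexity]{Linear perturbations that force convexity and the structure of robustly quasiconvex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, in every real Banach space, the sets $U$ of linear functionals for which the quasiconvexity of all $f-u$, $u\in U$, forces a continuous function $f$ to be convex. This happens exactly when the graphs of the elements of $U$ have a dense union, or when no equivalent norm is $2$-uniformly convex relative to $U$. For small perturbations we also find, up to absolute constants, how far such a Lipschitz function can be from the convex functions. In particular, nonconvex continuous robustly quasiconvex functions exist if and only if the space has an equivalent norm with modulus of convexity of power type $2$. Finally, we treat lower semicontinuous functions, and we show that the known criteria for weak sharp minima at infinity and solution stability are equivalent for robustly quasiconvex problems.
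\end{abstract}

\maketitle

\section{Introduction}

Quasiconvexity, unlike convexity, can be destroyed by adding a linear function. Crouzeix \cite{Crouzeix} observed in 1977 that this property separates the two notions: if $f-u$ is quasiconvex for every linear functional $u$, then $f$ is convex. Khanh and Lassonde \cite{KL} showed that, under a mild condition on the boundary of the domain, it is enough to let $u$ run over one line. Hadjisavvas \cite{Had} had obtained an analogous result for quasimonotone operators.

Small perturbations behave differently. Phu and An \cite{PA} introduced the functions for which $f-u$ is quasiconvex whenever $\|u\|<\alpha$. These are now called \emph{$\alpha$-robustly quasiconvex}, and in $\R^n$ they need not be convex. They were studied by Barron, Goebel and Jensen \cite{BGJ} in $\R^n$ and by Bui, Khanh and Tran \cite{BKT} in Banach spaces. Lara, Tuyen and Nghi \cite{LTN} used this class to carry the stability theory of linearly perturbed problems beyond convexity (see \cite{NKT} for vector problems). They also compared their asymptotic conditions with those coming from variational analysis at infinity \cite{KNP}, a theory developed further in \cite{KTN}. This leaves open how much larger than the convex class the robustly quasiconvex class is and, more generally, which families of perturbations leave any room for nonconvexity.

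In this paper we answer the second question completely for continuous functions, for an arbitrary set $U$ of perturbations on an arbitrary Banach space (Theorem \ref{thm:main}). Only two mechanisms force convexity. The first is the density of the union of the graphs of the functionals in $U$, which accounts for the criteria of \cite{Crouzeix,KL}. The second depends on the geometry of the space, and it applies to sets which are arbitrarily small, and even compact. For example, every continuous robustly quasiconvex function on a nonreflexive space, or on an infinite-dimensional $L^p$ with $p>2$, is convex.

The second mechanism has a sharp quantitative form, which answers the first question (Theorem \ref{thm:dist}). For instance, let $0<\alpha\le 1/2$, let $f\colon\R^n\to\R$ be $1$-Lipschitz for the maximum norm, and suppose only that $f$ and the $n$ functions $f(x)-\alpha x_i$ are quasiconvex. Then $f$ is within $9/(\alpha\sqrt n)$ of a convex function on the unit cube, and this order is optimal when $\alpha\sqrt n\ge1$.

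The idea is that a failure of convexity along one segment must be compensated by strong convexity in the other directions. For additively separable quasiconvex functions, a compensation of this kind goes back to Debreu and Koopmans \cite{DK}. We obtain it without separability or smoothness, by touching the graph from above with parabolic arcs, as is customary for viscosity solutions. The link between strongly convex functions, martingales and renormings is due to Pisier \cite{Pisier} and to Borwein, Guirao, H\'ajek and Vanderwerff \cite{BGHV}.

Section \ref{sec2} contains the definitions and the geometric constant used throughout. The characterization is proved in Section \ref{sec3} and its quantitative form in Section \ref{sec4}. Section \ref{sec5} deals with lower semicontinuous robustly quasiconvex functions and with the optimization problems of \cite{LTN}.

\section{Preliminaries and Basic Definitions}\label{sec2}

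Let $E\ne\{0\}$ be a real Banach space with dual $E^*$. The open balls of radius $r$ about the origin in $E$ and $E^*$ are $\B_r$ and $\B_r^*$, and $\B:=\B_1$. For a function $f$ with values in $\R\cup\{+\infty\}$, we write $\dom f$, $\epi f$ and $S_t(f):=\{x:f(x)\le t\}$ for its domain, epigraph and sublevel sets. It is \emph{quasiconvex} if all its sublevel sets are convex. We abbreviate lower semicontinuous to lsc, and we put $f_u:=f-\ip{u}{\cdot}$ for $u\in E^*$.

\begin{definition}
Let $U\subset E^*$ be nonempty.
\begin{enumerate}[$(i)$]
\item A function $f$ on a convex subset of $E$ is \emph{$U$-quasiconvex} if $f_u$ is quasiconvex for all $u\in U$. If $U=\B^*_\alpha$ with $\alpha>0$, it is called \emph{$\alpha$-robustly quasiconvex} (see \cite{BGJ,PA}).
\item The set $U$ \emph{forces convexity} if every continuous $U$-quasiconvex function $f\colon E\to\R$ is convex.
\end{enumerate}
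\end{definition}

We attach to $U$ a cone in $E\times\R$ and a seminorm on $E$:
\[
\Gamma(U):=\{(h,\ip uh): h\in E,\ u\in U\},\qquad
|h|_U:=\sup_{u\in U}\frac{|\ip uh|}{1+\|u\|}\le\|h\|.
\]
For the maximum norm on $E\times\R$, the distance from $(e,s)$ to the graph of $u$ is $|s-\ip ue|/(1+\|u\|)$. Hence $\Gamma(U)$ fails to be dense if and only if there are a unit vector $e$, $s\in\R$ and $r\in(0,1]$ such that
\begin{equation}\label{eq:gap}
|s-\ip ue|\ge r(1+\|u\|)\quad\forall u\in U.
\end{equation}
This is always the case when $U$ is bounded.

For a real function $\psi$ on a convex set containing $x\pm h$, we write
\[
\Delta\psi(x;h):=\tfrac12\big(\psi(x+h)+\psi(x-h)\big)-\psi(x).
\]

\begin{definition}
A continuous function $\psi$ on a convex set is \emph{$U$-strongly convex} if $\Delta\psi(x;h)\ge|h|_U^2$ whenever $x\pm h$ belong to this set. We denote by $\Theta(U)\in[0,+\infty]$ the infimum of the Lipschitz constants of the $U$-strongly convex functions on $\B$, with $\inf\emptyset=+\infty$.
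\end{definition}

Such functions are convex. Replacing $\psi$ by $\frac12(\psi(x)+\psi(-x))-\psi(0)$, we may always suppose that $\psi$ is even, nonnegative and zero at the origin. Constants of this type also govern the mirror descent method (see \cite{SST}). The next lemma adapts known arguments \cite{BGHV,Pisier} to the seminorm $|\cdot|_U$.

\begin{lemma}\label{lem:theta}
The following statements hold:
\begin{enumerate}[$(a)$]
\item If $w$ is $L$-Lipschitz on $\B_\rho$ and $\Delta w(z;h)\ge m|h|_U^2$ whenever $z\pm h\in\B_\rho$, where $m>0$, then $\Theta(U)\le L/(m\rho)$.
\item Let $\varepsilon_1,\dots,\varepsilon_N$ be independent random signs, and let $h_k\in E$ depend only on $\varepsilon_1,\dots,\varepsilon_{k-1}$. If all partial sums of $\sum_k\varepsilon_kh_k$ have norm at most $1$, then $\Theta(U)\ge\sum_k\mathbb E\,|h_k|_U^2$.
\item $\Theta(U)<+\infty$ if and only if there are an equivalent norm $\nu$ on $E$ and $c>0$ such that
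\begin{equation}\label{eq:norm}
\nu\Big(\frac{x+y}2\Big)\le1-c\,|x-y|_U^2\quad\text{whenever }\nu(x),\nu(y)\le1 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$: Use the function $z\mapsto w(\rho z)/(m\rho^2)$.

$(b)$: Let $\psi$ be $U$-strongly convex and $T$-Lipschitz on $\B$, and let $0<t<1$. Averaging over the signs one at a time gives
\[
t^2\sum_k\mathbb E\,|h_k|_U^2\le\mathbb E\,\psi\Big(t\sum_k\varepsilon_kh_k\Big)-\psi(0)\le T.
\]

$(c)$: Let $\psi$ be as in $(b)$, even and with $\psi(0)=0$, and put $\varphi:=\psi+\|\cdot\|$. The set $C:=\{x\in\B:\varphi(x)\le1/2\}$ is a closed symmetric convex neighborhood of $0$ whose points have norm at most $1/2$. Let $\nu$ be its gauge. For $x,y\in C$, put $z:=(x+y)/2$ and $t:=|x-y|_U^2/(4T+4)\le1/4$. Then $\varphi(z)\le\frac12-(T+1)t$, so that $(1+t)z\in C$. Thus $\nu(z)\le1/(1+t)\le1-t/2$, which is \eqref{eq:norm}.

Conversely, assume \eqref{eq:norm}. Let $\nu(x)=\nu(y')=1$ and $y=ty'$ with $0\le t\le1$. Since $x+y=t(x+y')+(1-t)x$, we have $\nu(\frac{x+y}2)\le\frac{1+t}2-ct|x-y'|_U^2$. Therefore
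\[
\frac{\nu(x)^2+\nu(y)^2}2-\nu\Big(\frac{x+y}2\Big)^2\ge\frac{(1-t)^2}4+\frac c2\,t^2|x-y'|_U^2\ge c'|x-y|_U^2
\]
for a constant $c'>0$, because $|x-y|_U\le t|x-y'|_U+(1-t)\|x\|$. By homogeneity, a multiple of $\nu^2$ is $U$-strongly convex, and it is Lipschitz on $\B$.
\end{proof}

For $U=\B_\alpha^*$ we have $|h|_U=\frac{\alpha}{1+\alpha}\|h\|$, and \eqref{eq:norm} says that $\nu$ has modulus of convexity of power type $2$. A space with such an equivalent norm is called \emph{$2$-uniformly convexifiable}. Finite-dimensional spaces, Hilbert spaces and $L^p$ with $1<p\le2$ have this property. Nonreflexive spaces and infinite-dimensional $L^p$ with $p>2$ do not (see \cite{BCL,Pisier}).

In Subsection \ref{sub:stab} we use the following notions in the Euclidean space $\R^n$. The \emph{asymptotic cone} $X^\infty$ of a set $X$ consists of all limits of $x_k/t_k$ with $x_k\in X$ and $t_k\to+\infty$. For a proper lsc function $f$, the \emph{asymptotic function} \cite{AT} and the \emph{$q$-asymptotic function} \cite{FFV} are
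\[
f^\infty(d):=\liminf_{d'\to d,\ t\to+\infty}\frac{f(td')}t,\qquad
f^\infty_q(d):=\sup_{x\in\dom f}\ \sup_{t>0}\frac{f(x+td)-f(x)}t .
\]
Both are lsc and positively homogeneous, and $f^\infty\le f_q^\infty$. The \emph{subdifferential at infinity} $\partial f(\infty)$ of \cite{KNP} is the set of limits of sequences $u_k\in\widehat\partial f(x_k)$ with $\|x_k\|\to\infty$. Here $\widehat\partial$ is the Fr\'echet subdifferential; by a diagonal argument, limiting subgradients give the same set.

\section{Perturbations that Force Convexity}\label{sec3}

We need two lemmas. The first one produces a strongly convex function from a single segment on which convexity fails.

Let $f$ be continuous and $U$-quasiconvex on an open convex set $\Omega\subset E$. Let $x,y\in\Omega$, put $e:=y-x$, and suppose that
\begin{equation}\label{eq:delta}
\delta:=\max_{0\le\tau\le1}\big\{f(x+\tau e)-(1-\tau)f(x)-\tau f(y)\big\}>0 .
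\end{equation}
Since $[x,y]$ is compact, there is $\rho>0$ with $[x,y]+\B_\rho\subset\Omega$ and
\begin{equation}\label{eq:rho}
|f(x'+z)-f(x')|<\delta/4\quad\forall x'\in[x,y],\ \forall z\in\B_\rho .
\end{equation}
For $z\in\B_\rho$ and $u\in U$, define
\begin{align*}
V(\tau)&:=(1-\tau)f(x)+\tau f(y)+2\delta\tau(1-\tau),\\
w(z)&:=\max_{0\le\tau\le1}\big\{f(x+z+\tau e)-V(\tau)\big\},\\
M_u&:=|f(y)-f(x)|+2\delta+|\ip ue| .
\end{align*}

\begin{lemma}\label{lem:key}
The function $w$ is continuous on $\B_\rho$ and, for all $u,v\in U$,
\begin{equation}\label{eq:key}
\Delta w(z;h)\ge2\delta\Big(\frac{\ip{u-v}h}{M_u+M_v}\Big)^2\quad\text{whenever }z\pm h\in\B_\rho .
\end{equation}
\end{lemma}

\begin{proof}
Continuity follows from the compactness of $[0,1]$. Fix $z\in\B_\rho$. By \eqref{eq:delta} and \eqref{eq:rho}, $w(z)>\delta-\delta/2-\delta/4=\delta/4$. At $\tau=0$ and $\tau=1$ the expression being maximized is less than $\delta/4$. Hence the maximum is attained at some $\tau\in(0,1)$.

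Put $\xi:=x+z+\tau e$ and $\sigma:=V'(\tau)$, and note that $|\sigma-\ip ue|\le M_u$. By the definition of $w$,
\begin{equation}\label{eq:touch}
f(\xi+k+\theta e)-f(\xi)\le w(z+k)-w(z)+\sigma\theta-2\delta\theta^2
\end{equation}
whenever $z+k\in\B_\rho$ and $\tau+\theta\in[0,1]$.

Let $u\in U$, $z\pm k\in\B_\rho$ and $\tau\pm\theta\in[0,1]$, and suppose that
\begin{equation}\label{eq:balance}
(\sigma-\ip ue)\,\theta=\ip uk-\tfrac12\big(w(z+k)-w(z-k)\big).
\end{equation}
Applying \eqref{eq:touch} to $(k,\theta)$ and to $(-k,-\theta)$, we obtain for both signs
\[
f_u\big(\xi\pm(k+\theta e)\big)-f_u(\xi)\le\Delta w(z;k)-2\delta\theta^2 .
\]
Since $f_u$ is quasiconvex, the left-hand side is nonnegative for at least one sign. Thus \eqref{eq:balance} implies
\begin{equation}\label{eq:gain}
\Delta w(z;k)\ge2\delta\theta^2 .
\end{equation}
In particular, $\sigma\ne\ip ue$ for all $u\in U$. Otherwise \eqref{eq:balance} would hold with $k=0$ and a small $\theta\ne0$, and \eqref{eq:gain} would be false.

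Now fix $u,v\in U$ and $h\in E$, and let $\gamma$ be the right-hand side of \eqref{eq:key}. For $k=\varepsilon h$, let $\theta_u$ and $\theta_v$ solve \eqref{eq:balance} for $u$ and $v$, respectively. Both tend to $0$ with $\varepsilon$, because $w$ is continuous, so \eqref{eq:gain} applies to both when $\varepsilon$ is small. Subtracting the two equations gives
\[
|\varepsilon\ip{u-v}h|\le M_u|\theta_u|+M_v|\theta_v|\le(M_u+M_v)\max\{|\theta_u|,|\theta_v|\}.
\]
Hence $\Delta w(z;\varepsilon h)\ge\gamma\varepsilon^2$ for all sufficiently small $\varepsilon$.

This holds at every $z\in\B_\rho$, and $\gamma$ does not depend on $z$. So the continuous function $\varphi(t):=w(z+th)-\gamma t^2$ satisfies the midpoint inequality at each point of its interval of definition, for all sufficiently small increments. Such a function is convex: if it exceeded one of its chords, the midpoint inequality would fail at the last point where the excess is maximal. Therefore $\varphi(1)+\varphi(-1)\ge2\varphi(0)$, which is \eqref{eq:key}.
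\end{proof}

The second lemma goes in the opposite direction.

\begin{lemma}\label{lem:constr}
Assume that \eqref{eq:gap} holds, and let $T\ge1$ be a real number with $T>\Theta(U)$. Then there is a $U$-quasiconvex function $f\colon E\to\R$ with Lipschitz constant at most $|s|+1/4$ such that
\[
f(0)-\frac{f(e/2)+f(-e/2)}2=\frac{r^2}{1792\sqrt T}.
\]
\end{lemma}

\begin{proof}
Let $\psi\ge0$ be $U$-strongly convex and $T$-Lipschitz on $\B$, with $\psi(0)=0$. Put $\rho:=T^{-1/2}\le1$ and $\kappa:=\rho r^2/16$. On $\B_\rho$ define
\[
\chi_0(z):=\rho^3\psi(z/\rho),\qquad\chi:=\chi_0+\chi_0^2 .
\]
Then $\chi_0$ is $1$-Lipschitz, $0\le\chi_0(z)\le\|z\|<1$, and $\Delta\chi_0(z;h)\ge\rho|h|_U^2$. So $\chi$ is convex and $3$-Lipschitz, and $\chi(z)\le2\|z\|$. For $z\pm h\in\B_\rho$, let $b:=\frac12(\chi_0(z+h)-\chi_0(z-h))$. As $\chi_0$ is convex and nonnegative, $\Delta(\chi_0^2)(z;h)\ge b^2$. Consequently,
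\begin{equation}\label{eq:chi}
\Delta\chi(z;h)\ge\rho\big(|h|_U^2+b^2\big),\qquad\tfrac12|\chi(z+h)-\chi(z-h)|\le3|b| .
\end{equation}

Choose $e^*\in E^*$ with $\|e^*\|=\ip{e^*}e=1$. Write each $x\in E$ as $x=z+\tau e$, where $\tau=\ip{e^*}x$. Then $|\tau|\le\|x\|$ and $\|z\|\le2\|x\|$. Consider the sets
\[
Q:=\{x:\|z\|<\rho,\ |\tau|<1\},\qquad Q':=\{x:\|z\|\le\kappa/4,\ |\tau|\le1/2\}\subset Q,
\]
and the functions
\[
F_0(x):=\chi(z)-\kappa\tau^2\quad(x\in Q),\qquad F_1(x):=3\|z\|-\kappa/4\quad(x\in E).
\]
On $Q\setminus Q'$ we have $\|z\|+\kappa\tau^2>\kappa/4$, and hence $F_0<F_1$. Let $F:=\max\{F_0,F_1\}$ on $Q$ and $F:=F_1$ elsewhere. Since $Q$ is open and $Q'$ is closed, $F$ is $7$-Lipschitz near every point, and so on all of $E$. Moreover, $F(0)=0$ and $F(\pm e/2)=-\kappa/4$. Thus
\[
f(x):=s\tau+F(x)/28
\]
has the required Lipschitz constant, and its midpoint gap is $\kappa/112=r^2/(1792\sqrt T)$.

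It remains to prove that $f_u$ is quasiconvex for $u\in U$. Put $g_i(x):=s\tau+F_i(x)/28-\ip ux$ for $i=0,1$. We first show that
\begin{equation}\label{eq:claim}
\left.\begin{array}{c}x\pm k\in Q,\quad\ip{e^*}k\ne0,\\ g_0(x+k)=g_0(x-k)\end{array}\right\}\ \Longrightarrow\ g_0(x)<g_0(x+k).
\end{equation}
Write $k=h+\theta e$ with $\theta=\ip{e^*}k$. The equality in \eqref{eq:claim} reads
\[
(s-\ip ue)\theta=\ip uh-\tfrac1{28}\Big(\tfrac12\big(\chi(z+h)-\chi(z-h)\big)-2\kappa\tau\theta\Big).
\]
Dividing by $1+\|u\|$ and using \eqref{eq:gap} and \eqref{eq:chi}, we get $r|\theta|\le|h|_U+|b|+\frac r2|\theta|$. Hence $\theta^2\le8r^{-2}(|h|_U^2+b^2)$, and so $2\kappa\theta^2\le\Delta\chi(z;h)$. It follows that
\[
28\,\Delta g_0(x;k)=\Delta\chi(z;h)-\kappa\theta^2\ge\kappa\theta^2>0,
\]
which proves \eqref{eq:claim}.

Suppose now that $f_u$ is not quasiconvex. Then its maximum $m$ over some segment, with direction $k$, exceeds its values at both endpoints. Let $\bar x$ be the last point of the segment where $m$ is attained. For some $i\in\{0,1\}$, the function $g_i$ is defined near $\bar x$, satisfies $g_i\le f_u$ there, and has $g_i(\bar x)=m$. So $\varphi(t):=g_i(\bar x+tk)$ has a local maximum at $0$, and $\varphi(t)<m$ for small $t>0$. This is impossible for a convex function. Hence $i=0$ and $\ip{e^*}k\ne0$.

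By \eqref{eq:claim}, $\varphi$ is not constant on any interval. So there are small $t_1<0<t_2$ and a number $m'$ with $\max\{\varphi(t_1),\varphi(t_2)\}<m'<m$. The component of $\{\varphi>m'\}$ containing $0$ is an interval on whose endpoints $\varphi=m'$, while $\varphi>m'$ at its midpoint. This contradicts \eqref{eq:claim}.
\end{proof}

We can now prove the main result.

\begin{theorem}[The sets that force convexity]\label{thm:main}
For any nonempty set $U\subset E^*$, the following assertions are equivalent:
\begin{enumerate}[$(a)$]
\item Every continuous $U$-quasiconvex real function on an open convex subset of $E$ is convex.
\item $U$ forces convexity.
\item Every Lipschitz $U$-quasiconvex function on $E$ is convex.
\item $\Gamma(U)$ is dense in $E\times\R$, or $\Theta(U)=+\infty$ (that is, no equivalent norm on $E$ satisfies \eqref{eq:norm} with some $c>0$).
\end{enumerate}
\end{theorem}

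\begin{proof}
The implications $(a)\Rightarrow(b)\Rightarrow(c)$ are trivial, and $(c)\Rightarrow(d)$ follows from Lemma \ref{lem:constr}.

$(d)\Rightarrow(a)$: Let $f$ be continuous and $U$-quasiconvex on an open convex set $\Omega$. Assume first that $\Gamma(U)$ is dense, and let $x,y\in\Omega$. Choose $e_k\to y-x$ and $u_k\in U$ with $s_k:=\ip{u_k}{e_k}\to f(y)-f(x)$. For $\tau\in[0,1]$ and large $k$, the quasiconvexity of $f_{u_k}$ gives
\[
f(x+\tau e_k)\le\max\{f(x)+\tau s_k,\ f(x+e_k)-(1-\tau)s_k\}.
\]
Both terms on the right tend to $(1-\tau)f(x)+\tau f(y)$, so $f$ is convex.

Assume next that $\Theta(U)=+\infty$ and that $f$ is not convex. Let $w$ be as in Lemma \ref{lem:key}, and fix $v\in U$. There is a constant $C$ with $M_u+M_v\le C(1+\|u\|)$ for all $u\in U$. By \eqref{eq:key},
\[
|h|_U^2\le2\sup_{u\in U}\Big(\frac{\ip{u-v}h}{1+\|u\|}\Big)^2+2\ip vh^2\le\frac{C^2}\delta\,\Delta w(z;h)+2\ip vh^2 .
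\]
So $C^2\delta^{-1}w+2\ip v\cdot^2$ is $U$-strongly convex on $\B_\rho$. Being continuous and convex, it is Lipschitz on a smaller ball. Lemma \ref{lem:theta}$(a)$ yields $\Theta(U)<+\infty$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:main}
The following statements hold:
\begin{enumerate}[$(a)$]
\item If $E$ is $2$-uniformly convexifiable, in particular if $E=\R^n$, then $U$ forces convexity if and only if $\Gamma(U)$ is dense.
\item A bounded set $U$ forces convexity if and only if $\Theta(U)=+\infty$.
\item Let $\alpha>0$. There is a nonconvex continuous $\alpha$-robustly quasiconvex function $f\colon E\to\R$ if and only if $E$ is $2$-uniformly convexifiable.
\end{enumerate}
\end{corollary}

\begin{proof}
In case $(a)$, $\Theta(U)$ is finite by Lemma \ref{lem:theta}$(c)$, since $|\cdot|_U\le\|\cdot\|$. In case $(b)$, $\Gamma(U)$ is not dense. Statement $(c)$ is $(b)$ for $U=\B^*_\alpha$.
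\end{proof}

\begin{example}
If $U$ is a line through the origin, then $\Gamma(U)$ is dense. For continuous functions on open sets, this is the criterion of \cite{KL}.

The lattice $\mathbb Z^n$ forces convexity in $\R^n$ when $n\ge2$, because $\{\ip uh:u\in\mathbb Z^n\}$ is dense in $\R$ whenever $h_1/h_2$ is irrational. It does not when $n=1$, since \eqref{eq:gap} holds with $e=1$, $s=1/2$ and $r=1/4$. The orthant $\R^n_+$ never forces convexity, as one sees by taking $e=n^{-1/2}(1,\dots,1)$ and $s=-1$.
\end{example}

\begin{example}
Let $E=c_0$, with unit vectors $e_i$ and coordinate functionals $e_i^*$, and let $0<\alpha_i\le1$. Then
\[
U:=\{0\}\cup\{\alpha_ie_i^*:i\ge1\}\ \text{ forces convexity}\quad\Longleftrightarrow\quad\sum_i\alpha_i^2=+\infty .
\]
Indeed, Lemma \ref{lem:theta}$(b)$ with $h_i=e_i$ gives $\Theta(U)\ge\frac14\sum_i\alpha_i^2$. If the series converges, then $\sum_i\alpha_i^2x_i^2$ is $U$-strongly convex and Lipschitz on $\B$. So a sequence of perturbations which tends to zero in norm can force convexity.
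\end{example}

\section{Distance to the Convex Functions}\label{sec4}

In finite dimension no bounded set forces convexity. Nevertheless, $\Theta(U)$ determines how much nonconvexity is possible. Let
\[
D(U):=\sup_f\ \inf_g\ \sup_{x\in\B}|f(x)-g(x)|,
\]
where $f$ runs over the $1$-Lipschitz $U$-quasiconvex functions on $E$ and $g$ over the real convex functions on $\B$. Other balls and other Lipschitz constants reduce to this case by translation and scaling.

\begin{theorem}[The sharp distance to convexity]\label{thm:dist}
Assume that $0\in U$ and $U\ne\{0\}$. Then the following statements hold:
\begin{enumerate}[$(a)$]
\item If $f\colon E\to\R$ is $1$-Lipschitz and $U$-quasiconvex, then every finite convex combination satisfies
\begin{equation}\label{eq:jensen}
f\Big(\sum_i\lambda_ix_i\Big)\le\sum_i\lambda_if(x_i)+\frac6{\sqrt{\Theta(U)}}\,\max_{i,j}\|x_i-x_j\| .
\end{equation}
\item If $\|u\|\le1/2$ for all $u\in U$, then
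\[
2^{-17}\min\{1,\Theta(U)^{-1/2}\}\le D(U)\le6\min\{1,\Theta(U)^{-1/2}\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\Theta(U)>0$ by Lemma \ref{lem:theta}$(b)$.

$(a)$: Consider first two points $x,y$, and suppose that the number $\delta$ in \eqref{eq:delta} is positive. As $f$ is $1$-Lipschitz, we have $\delta\le\max_\tau2\tau(1-\tau)\|e\|=\|e\|/2$. For the same reason, \eqref{eq:rho} holds with $\rho=\delta/4$, and $w$ is $1$-Lipschitz. Moreover,
\[
M_u+M_0\le(4+\|u\|)\|e\|\le4(1+\|u\|)\|e\|.
\]
Lemma \ref{lem:key} with $v=0$ gives $\Delta w(z;h)\ge\delta|h|_U^2/(8\|e\|^2)$. By Lemma \ref{lem:theta}$(a)$, $\Theta(U)\le32\|e\|^2/\delta^2$. This proves \eqref{eq:jensen} for two points.

In the general case, let $t:=\sum_i\lambda_if(x_i)$ and let $\eta$ be the last term in \eqref{eq:jensen}. The vector $\lambda$ belongs to the polytope
\[
\Big\{\lambda'\ge0:\ \sum_i\lambda_i'=1,\ \sum_i\lambda'_if(x_i)=t\Big\}.
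\]
Each vertex $\lambda'$ of this polytope has at most two nonzero coordinates, so $\sum_i\lambda_i'x_i\in S_{t+\eta}(f)$ by the two-point case. The set $S_{t+\eta}(f)$ is convex because $0\in U$. Hence it contains $\sum_i\lambda_ix_i$.

$(b)$: By $(a)$, the convex envelope $g$ of $f|_\B$ satisfies $f-12\,\Theta(U)^{-1/2}\le g\le f$ on $\B$. Adding a constant to $g$, we get $D(U)\le6\,\Theta(U)^{-1/2}$. The constant function $f(0)$ shows that $D(U)\le1$.

For the lower bound we may assume that $\Theta(U)<+\infty$. Condition \eqref{eq:gap} holds for any unit vector $e$, with $s=3/4$ and $r=1/6$. For $T>\max\{1,\Theta(U)\}$, the function $f$ of Lemma \ref{lem:constr} is $1$-Lipschitz and has midpoint gap $1/(64512\sqrt T)$. Any convex function differs from $f$ by at least half of this gap at one of the points $0,\pm e/2$. Hence $D(U)\ge2^{-17}T^{-1/2}$, and we let $T$ decrease to $\max\{1,\Theta(U)\}$.
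\end{proof}

Below, $\asymp$ denotes two-sided inequalities with absolute constants, and $\ell^p_n$ is $\R^n$ with the $p$-norm.

\begin{corollary}\label{cor:lp}
Let $0<\alpha\le1/2$ and $n\ge3$.
\begin{enumerate}[$(a)$]
\item If $E=\ell^p_n$ with $2\le p\le\infty$, and $U$ is either $\B^*_\alpha$ or $\{0,\alpha e_1^*,\dots,\alpha e_n^*\}$, then
$D(U)\asymp\min\{1,\alpha^{-1}n^{1/p-1/2}\}$.
\item If $E=\ell^1_n$, then $D(\B_\alpha^*)\asymp\min\{1,\alpha^{-1}(\log n)^{-1/2}\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:dist}, it suffices to estimate $\Theta(U)$.

$(a)$: Lemma \ref{lem:theta}$(b)$ with $h_i=n^{-1/p}e_i$ gives $\Theta(U)\ge\frac49\alpha^2n^{1-2/p}$. The function $\alpha^2\|x\|_2^2$ is $U$-strongly convex, since $|h|_U\le\alpha\|h\|_p\le\alpha\|h\|_2$. By H\"older's inequality, its Lipschitz constant on $\B$ is at most $2\alpha^2n^{1-2/p}$.

$(b)$: Let $N:=\lfloor\log_2n\rfloor$. Start from the uniform probability vector on $2^N$ coordinates. At each of $N$ steps, split the support into two halves and pass to the uniform probability vector on one of them, chosen at random. All increments have norm $1$. Subtracting the initial vector and dividing by $2$, we get $\Theta(\B^*_\alpha)\ge N\alpha^2/9$ from Lemma \ref{lem:theta}$(b)$.

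For $p:=1+1/\log n\in(1,2]$, the function $\psi:=\|\cdot\|_p^2$ satisfies $\Delta\psi(x;h)\ge(p-1)\|h\|_p^2$ (see \cite{BCL}). It is $2$-Lipschitz on the unit ball of $\ell^1_n$, and $\|h\|_1\le3\|h\|_p$. Hence $\Theta(\B^*_\alpha)\le18\alpha^2\log n$.
\end{proof}

The estimates in the proof of $(a)$ hold for all $n\ge1$. For $p=\infty$ they give the bound $9/(\alpha\sqrt n)$ stated in the introduction.

\section{The Robustly Quasiconvex Case}\label{sec5}

Throughout this section, $\alpha>0$ and $f\colon E\to\R\cup\{+\infty\}$ is proper, lsc and $\alpha$-robustly quasiconvex. The following observation is implicit in the proof of \cite[Theorem 3.1]{BKT}.

\begin{lemma}\label{lem:chord}
If $(x,s),(y,t)\in\epi f$ and $|s-t|\le\alpha\|x-y\|$, then the segment joining these two points lies in $\epi f$.
\end{lemma}

\begin{proof}
We may assume that $x\ne y$. If the inequality is strict, the Hahn--Banach theorem gives $u\in\B_\alpha^*$ with $\ip u{x-y}=s-t$. Then $f_u\le s-\ip ux=t-\ip uy$ at $x$ and $y$, hence on $[x,y]$, and this is the assertion. In the case of equality, increase the smaller of $s,t$ slightly and pass to the limit.
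\end{proof}

\subsection{Lower semicontinuous functions}

On any space, the function equal to $\alpha\|x\|$ for $x\ne0$ and to $-1$ at $0$ is lsc, $\alpha$-robustly quasiconvex and nonconvex. When $E$ is not $2$-uniformly convexifiable, lowering a sharp minimum in this way is the only possible failure of convexity in the interior of the domain.

\begin{theorem}[The lower semicontinuous case]\label{thm:lsc}
Assume that $E$ is not $2$-uniformly convexifiable and that $\Omega:=\operatorname{int}\dom f\ne\emptyset$. Then there is a continuous convex function $g\colon\Omega\to\R$ such that $f=g$ on $\Omega$, except at most at one point $\bar x$. If such a point exists, then $f(\bar x)<g(\bar x)$ and
\begin{equation}\label{eq:sharp}
g(y)\ge g(\bar x)+\alpha\|y-\bar x\|\quad\forall y\in\Omega .
\end{equation}
\end{theorem}

\begin{proof}
For $x\in\Omega$, let $g(x):=\inf_{\varepsilon>0}\sup_{x+\B_\varepsilon}f$. Then $g\ge f$ and $g$ is upper semicontinuous. By Baire's theorem, some sublevel set of $f$ has an interior point $x_0$. Each $x\in\Omega\setminus\{x_0\}$ lies strictly between $x_0$ and a point of $\Omega$, so it is also interior to a sublevel set. Thus $g$ is finite.

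We claim that, for distinct $x,y\in\Omega$ and real numbers $t_0>g(x)$, $t_1>g(y)$,
\begin{equation}\label{eq:lscclaim}
f\big(x+\lambda(y-x)\big)\le t_\lambda:=(1-\lambda)t_0+\lambda t_1\quad\forall\lambda\in[0,1].
\end{equation}
For $t_0=t_1$ this is quasiconvexity, so by symmetry we may assume that $t_0<t_1$. Put $e:=y-x$ and $\beta:=\alpha/(2t_1-2t_0)$. Let $Y$ be the kernel of a norming functional of $e$, so that $\|h\|\le2\|h+\theta e\|$ for $h\in Y$ and $\theta\in\R$. Choose $\rho>0$ and $\bar\lambda\in(0,1)$ such that $f(x+z)\le t_0$ and $f(y+z)\le t_{\bar\lambda}$ for all $z\in Y_\rho:=Y\cap\B_\rho$. For $z\in Y_\rho$ and $\lambda\in[0,1]$, define
\[
\varphi(z,\lambda):=\max\{\tau\in[0,1]:f(x+z+\tau e)\le t_\lambda\}.
\]
Each $\varphi(\cdot,\lambda)$ is concave, since $S_{t_\lambda}(f)$ is convex. Moreover,
\begin{equation}\label{eq:cone}
\varphi(z,\lambda)\ge\tfrac12\big(\varphi(z+h,\lambda+s)+\varphi(z-h,\lambda-s)\big)\quad\text{for }s=\beta\|h\|,
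\end{equation}
whenever all terms are defined. Indeed, the two points that realize the terms on the right are at distance at least $\|h\|$, while $t_{\lambda+s}-t_{\lambda-s}=\alpha\|h\|$, so Lemma \ref{lem:chord} applies.

If \eqref{eq:lscclaim} fails at $\lambda_0$, then $\delta:=\lambda_0-\varphi(0,\lambda_0)>0$ by quasiconvexity. Put
\[
H(z,\lambda):=\lambda-\varphi(z,\lambda)-2\delta\lambda(1-\lambda),\qquad w(z):=\sup_{0\le\lambda\le1}H(z,\lambda).
\]
The function $w$ is convex and bounded on $Y_\rho$, and $w(0)\ge\delta/2$. After decreasing $\rho$, we may assume that $w$ is Lipschitz and greater than $\delta/4$ on $Y_\rho$, and that $\beta\rho<\min\{\delta/4,1-\bar\lambda\}$. Now $H(z,\lambda)\le\lambda$ always, and $H(z,\lambda)\le0$ for $\lambda\ge\bar\lambda$. So the supremum defining $w$ can be restricted to $\lambda\in[\delta/4,\bar\lambda]$. For such $\lambda$, $z\pm h\in Y_\rho$ and $s=\beta\|h\|$, we have $\lambda\pm s\in[0,1]$, and \eqref{eq:cone} gives
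\[
\tfrac12\big(H(z+h,\lambda+s)+H(z-h,\lambda-s)\big)\ge H(z,\lambda)+2\delta s^2 .
\]
Taking suprema, we get $\Delta w(z;h)\ge2\delta\beta^2\|h\|^2$. Hence $W(z+\tau e):=w(z)+\tau^2$ is Lipschitz near the origin of $E$ and satisfies $\Delta W(\cdot\,;k)\ge m\|k\|^2$ there for some $m>0$. By Lemma \ref{lem:theta}$(a)$ and $(c)$, $E$ is $2$-uniformly convexifiable. This contradiction proves \eqref{eq:lscclaim}.

The conditions $t_0>g(x)$ and $t_1>g(y)$ persist under small translations of $x$ and $y$. So \eqref{eq:lscclaim} also holds with $g$ in place of $f$, and $g$ is convex. It is locally bounded above, and therefore continuous.

Finally, let $\bar x\in\Omega$ satisfy $f(\bar x)<g(\bar x)$. Suppose that $g_u(y)<g_u(\bar x)$ for some $y\in\Omega$ and $u\in\B^*_\alpha$, and choose $t$ with $\max\{f_u(\bar x),g_u(y)\}<t<g_u(\bar x)$. The convex set $S_t(f_u)$ contains $\bar x$ and a neighborhood of $y$, so it contains a neighborhood of every point of $(\bar x,y]$. Thus $g_u\le t$ on $(\bar x,y]$ and, by continuity, at $\bar x$. This is a contradiction. Hence $g(y)-g(\bar x)\ge\ip u{y-\bar x}$ for all $y\in\Omega$ and $u\in\B_\alpha^*$, which is \eqref{eq:sharp}. At most one point can satisfy \eqref{eq:sharp}.
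\end{proof}

\subsection{Weak sharp minima at infinity and solution stability}\label{sub:stab}

In $\R^n$, robustly quasiconvex functions need not be convex. We show that their nonconvexity has no effect on the problems studied in \cite{LTN}. The arguments are elementary consequences of Lemma \ref{lem:chord}; see \cite{BGJ} for earlier work on the convexification of these functions.

Let $X\subset E$ be closed and convex, with $X\cap\dom f\ne\emptyset$, and let $f$ be bounded from below on $X$. Denote by $\mu(u)$ and $\Sol(u)$ the optimal value and the solution set of
\begin{equation}
\inf_{x\in X}f_u(x).\tag{$P_u$}
\end{equation}

\begin{proposition}[The convex reduction]\label{prop:red}
The function
\[
G(x):=\inf_{y\in X}\{f(y)+\alpha\|x-y\|\}
\]
is convex and $\alpha$-Lipschitz on $E$. For every $u\in\B^*_\alpha$,
\[
\mu(u)=\inf_EG_u,\qquad\Sol(u)=\operatorname{argmin}_EG_u .
\]
\end{proposition}

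\begin{proof}
Clearly, $G$ is finite and $\alpha$-Lipschitz. Let $x_0,x_1\in E$, and let $y_i\in X\cap\dom f$ attain $G(x_i)$ up to $\varepsilon$. If $f(y_1)-f(y_0)>\alpha\|y_1-y_0\|$, then replacing $y_1$ by $y_0$ decreases $f(y_1)+\alpha\|x_1-y_1\|$. The same holds with the indices exchanged. So we may assume that $|f(y_1)-f(y_0)|\le\alpha\|y_1-y_0\|$. Lemma \ref{lem:chord} and the convexity of the norm then give
\[
G((1-\lambda)x_0+\lambda x_1)\le(1-\lambda)G(x_0)+\lambda G(x_1)+\varepsilon\quad\forall\lambda\in[0,1].
\]
Hence $G$ is convex. Next, $G\le f$ on $X$, and
\begin{equation}\label{eq:pen}
f(y)+\alpha\|x-y\|-\ip ux\ge f_u(y)+(\alpha-\|u\|)\|x-y\| .
\end{equation}
Therefore $\inf G_u=\mu(u)$ and $\Sol(u)\subset\operatorname{argmin}G_u$. If $G_u(x)=\mu(u)$, then by \eqref{eq:pen} any minimizing sequence $y_k$ for $G(x)$ satisfies $y_k\to x$ and $f_u(y_k)\to\mu(u)$. As $X$ is closed and $f$ is lsc, $x\in\Sol(u)$.
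\end{proof}

Thus, on $\B^*_\alpha$, the maps $\mu$ and $\Sol$ are those of an unconstrained Lipschitz convex problem, whether or not the solution sets are bounded.

Let now $E=\R^n$ be Euclidean, let $X\cap\dom f$ be unbounded, and let $F$ be equal to $f$ on $X$ and to $+\infty$ elsewhere. Following \cite{KNP,LTN}, we say that $(P_0)$ has \emph{weak sharp minima at infinity} with constant $c>0$ if $\Sol(0)\ne\emptyset$ and
\[
f(x)-\mu(0)\ge c\dist(x,\Sol(0))
\]
for all $x\in X$ outside some ball.

\begin{theorem}[The equivalence of the criteria at infinity]\label{thm:stab}
Define
\begin{align*}
r_1&:=\liminf_{x\in X,\ \|x\|\to\infty}f(x)/\|x\|,\\
r_2&:=\min\{f^\infty(d):d\in X^\infty,\ \|d\|=1\},\\
r_3&:=\min\{f_q^\infty(d):d\in X^\infty,\ \|d\|=1\},\\
r_4&:=\inf\{\|u\|:\Sol(u)=\emptyset\},\\
r_5&:=\dist(0,\partial F(\infty)).
\end{align*}
Then the following statements hold:
\begin{enumerate}[$(a)$]
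\item The five numbers $\min\{\alpha,r_i\}$ coincide.
\item Their common value is positive if and only if $\Sol(0)$ is nonempty and compact. In this case, $(P_0)$ has weak sharp minima at infinity with every constant $c\in(0,r_1)$, and with no constant $c>r_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(a)$: Fix $x_0\in X\cap\dom f$. We have $r_1\ge0$, because $f$ is bounded from below on $X$. Passing to a convergent sequence of directions gives $r_2\le r_1$. The rays $x_0+td$, with $d\in X^\infty$, lie in $X$ and give $r_1\le r_3$.

We show that, for $\|d\|=1$ and $|\beta|<\alpha$,
\begin{equation}\label{eq:asym}
f^\infty(d)<\beta\quad\Longrightarrow\quad f_q^\infty(d)\le\beta .
\end{equation}
Take $t_k\to+\infty$ and $x_k$ with $x_k/t_k\to d$ and $f(x_k)\le\beta t_k$. Let $x\in\dom f$ and $t>0$. For large $k$, Lemma \ref{lem:chord} applies to $(x,f(x))$ and $(x_k,\beta t_k)$, so
\[
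f\Big(x+\frac t{t_k}(x_k-x)\Big)\le f(x)+\frac t{t_k}\big(\beta t_k-f(x)\big).
\]
By lower semicontinuity, $f(x+td)\le f(x)+\beta t$, which proves \eqref{eq:asym}. Since $r_3\ge0$, it follows that $\min\{\alpha,r_i\}$ is the same for $i=1,2,3$.

If $\|u\|<r_1$, then $f_u$ is coercive on $X$, so $\Sol(u)$ is nonempty and compact. If $d$ attains $r_3$ and $\beta>r_3$, then $f_{\beta d}(x_0+td)\to-\infty$ as $t\to+\infty$. Hence $r_1\le r_4\le r_3$.

Let $\|u\|<\alpha$ and $u\in\widehat\partial F(x)$. Then $x\in\Sol(u)$ (cf.\ \cite{BKT,PA}). Indeed, $F_u$ is $(\alpha-\|u\|)$-robustly quasiconvex. If $F_u(y)<F_u(x)$, then Lemma \ref{lem:chord} gives $\varepsilon>0$ with $F_u(x+t(y-x))\le F_u(x)-\varepsilon t$ for $t\in[0,1]$, contrary to $0\in\widehat\partial F_u(x)$. Consequently, for $u\in\partial F(\infty)$ with $\|u\|<\alpha$, there are $u_k\to u$ and $x_k\in\Sol(u_k)$ with $\|x_k\|\to\infty$. From $f(x_k)\le f(x_0)+\ip{u_k}{x_k-x_0}$ we get $r_1\le\|u\|$. Thus $r_5\ge\min\{\alpha,r_1\}$.

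It remains to prove that $r_5\le r_1$ when $r_1<\alpha$. In this case $r_1=r_3$. Let $d$ attain $r_3$, and put $u:=r_1d$. Then $F_u$ is nonincreasing in the direction $d$, and $\liminf_{\|x\|\to\infty}F_u(x)/\|x\|\ge0$. Let $y_k:=x_0+kd$. The function
\[
x\mapsto F_u(x)+k^{-1}\sqrt{1+\|x-y_k\|^2}
\]
is lsc and coercive, so it has a minimizer $x_k$. By Fermat's rule, there is $u_k\in\widehat\partial F(x_k)$ with $\|u_k-u\|\le1/k$. Also $\ip{x_k-y_k}d\ge0$, since otherwise a small step along $d$ would decrease the function. Hence $\|x_k\|\to\infty$, and $u\in\partial F(\infty)$.

$(b)$: If $r_1>0$, we have seen that $\Sol(0)$ is nonempty and compact. Then $\dist(x,\Sol(0))/\|x\|\to1$ as $\|x\|\to\infty$, which gives the assertion about $c$. If $r_3=0$, then $f$ is nonincreasing along some nonzero $d\in X^\infty$, so $\Sol(0)$ is empty or contains a ray.
\end{proof}

\begin{remark}
By \eqref{eq:asym}, the cones $\{f^\infty\le0\}$ and $\{f_q^\infty\le0\}$ are equal for every proper lsc robustly quasiconvex function on $\R^n$. So the $q$-asymptotic hypothesis of \cite[Proposition 5.4]{LTN} is the same as the hypothesis of \cite[Theorems 3.1 and 4.1]{LTN}. By Theorem \ref{thm:stab}, it is also equivalent to $0\notin\partial F(\infty)$ for problems that are bounded from below. The gap between the asymptotic and the subdifferential conditions in \cite[Example 3.6]{LTN} arises only because $f$ and $X$ are treated separately in the latter.
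\end{remark}

\section{Conclusions}

For continuous functions, the sets of linear perturbations that turn quasiconvexity into convexity are described by one density condition and one renorming condition. The constant $\Theta(U)$ behind the second condition also measures, up to absolute factors, the nonconvexity that a set of small perturbations allows. In particular, robust quasiconvexity is a proper extension of convexity for continuous functions exactly on $2$-uniformly convexifiable spaces. Even there, the stability theory under small linear perturbations is that of a convex problem.

Two questions are not settled here. One is the analogue of Theorem \ref{thm:lsc} for arbitrary sets $U$. The other is the analogue of Theorem \ref{thm:main} for quasimonotone operators, where the function $w$ of Lemma \ref{lem:key} has no evident counterpart.

\end{document}
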